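\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\mf}{\mathfrak}

\begin{document}
\title{\bfseries\sffamily Algebraic Independence in Non-Archimedean Electrostatics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the logarithmic gas at inverse temperature $\beta>0$ in the unit ball of a non-archimedean local field with residue field of order $q$. Sinclair showed that its grand canonical partition function factors over the cosets of the maximal ideal, and he computed its probabilities by recursion. We determine how far these identities can be improved. Suppose that $q$ is prime or that $q^{-\beta}$ is not an algebraic integer. This covers every $\beta>0$ for $\Q_p$, and every algebraic $\beta>0$ for every field. We prove that the grand canonical partition functions of pairwise non-isometric non-empty compact open subsets of the maximal ideal, together with all their derivatives in the fugacity, are algebraically independent. There is a similar result in the presence of external fields. Under the same hypothesis we deduce that factorization and symmetry account for all algebraic differential identities among gap probabilities, that the canonical partition function satisfies no linear recurrence of Selberg type, and that the partition functions at one temperature determine a compact open set up to isometry. On the other hand, for large $d$ there are non-isometric unions of balls of radius $q^{-d}$ whose partition functions agree, at all temperatures, for up to $c\,q^{d/6}$ particles.
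\end{abstract}

{\bf MSC2020:} 82B23, 60G55, 11S40, 12H05, 11J91

\section{Introduction}

This paper is about the limits of exact solvability for a gas of charged particles in a non-archimedean field such as $\Q_p$.

The particles lie in the unit ball $\mf o$ and repel through the logarithm of their distance. Sinclair \cite{Sinclair} observed that particles in different cosets of the maximal ideal $\mf m$ do not interact. From this he derived the {\em $q$th power law} $Z(t,\mf o,\beta)=Z(t,\mf m,\beta)^q$ for the grand canonical partition function at fugacity $t$, a quadratic recurrence for the canonical partition function, and recursions for the probability that given balls hold given numbers of particles. He remarks that a formula for a gap probability would be preferable to a recursion.

Is there such a formula? Experience with real log-gases suggests what to look for. Their partition functions are products of gamma functions \cite{FW}, and gap probabilities of random matrices are governed by Painlev\'e equations \cite{JMMS}. We might hope for a product formula here, or for a differential equation in the fugacity. Failing that, we might accept $Z(t,\mf m,\beta)$ and a few of its relatives as new special functions, and try to express the other gap probabilities through them.

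We show that none of this is possible when $\beta>0$ is {\em admissible}, meaning that $q$ is prime or $q^{-\beta}$ is not an algebraic integer. Every $\beta>0$ is admissible for $\Q_p$. For any field, all but countably many $\beta>0$ are admissible, including all algebraic ones by the Gelfond--Schneider theorem. Our main result, Theorem~\ref{main}, implies that the partition functions of non-isometric non-empty compact open subsets of $\mf m$ satisfy no joint algebraic differential equation. This gives the exact number of independent functions needed to describe the gap probabilities at resolution $q^{-d}$, and that number is doubly exponential in $d$. It also shows that the shape of a container is determined by its partition functions at a single admissible temperature. Theorem~\ref{twins} shows that very many particles may be needed to see that shape.

The case $\beta=1$ of the power law is due to Buhler, Goldstein, Moews and Rosenberg \cite{BGMR}, who studied the probability that a $p$-adic polynomial splits. Webster \cite{Webster1,Webster2} wrote canonical partition functions as sums over chains of set partitions, whose number grows rapidly with the number of particles, and found a $(q+1)$th power law on the projective line. Fu and Zhu \cite{FZ} evaluated a different local analogue of Selberg's integral.

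The closest negative result that we know is due to Luo \cite{Luo}. In response to a question of Shen and Van Peski \cite{SVP}, Luo proved, among other things, that the canonical gas with at least three particles has no determinantal or Pfaffian correlation kernel. As noted there, such a result does not restrict formulas for individual observables, which are our subject. When $q^{-\beta}$ is algebraic, a classical theorem of Popken \cite{Popken} shows at once that a {\em single} grand canonical partition function satisfies no algebraic differential equation. The difficulty lies in excluding relations between different ones.

Our method is to change the absolute value on the field of coefficients so that $q^{-\beta}$ becomes larger than $1$. The gas then behaves as if it were attractive, and the coefficients of a partition function are dominated by states in which nearly all the particles occupy one small block. The power law says that the series attached to a block is a $q$th root of an entire function, and Kummer theory shows that different blocks cannot cancel. We can then remove blocks one at a time. The use of an absolute value for which the base exceeds $1$ is familiar from the arithmetic of $q$-Gevrey series \cite{Andre}. Expansions of divergent series around one large part appear in work of Bender \cite{Bender}, Borinsky \cite{Borinsky}, and Dovgal and Nurligareev \cite{DN}.

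\section{Non-Archimedean Fields}

\subsection{Notation}

Let $\mathbb K$ be a non-archimedean local field with ring of integers $\mf o$ and maximal ideal $\mf m=\pi\mf o$. The residue field has order $q$, a power of the prime $p$. We normalize the absolute value and Haar measure by $|\pi|=1/q$ and $\mu(\mf o)=1$. A ball $\zeta+\pi^h\mf o$ has {\em depth} $h$. It is the union of $q$ balls of depth $h+1$, its {\em children}. Throughout,
\[
C=q^{-\beta}\in(0,1),\qquad \theta=t\frac{d}{dt},
\]
and $[t^n]$ extracts the coefficient of $t^n$ from a power series.

\subsection{Weights and Isometries}

A {\em weight} on a ball $B$ is a locally constant function $w:B\to[0,\infty)$. It describes a container, the support of $w$, together with an external field. We identify a compact open set with its indicator function, and we extend weights by zero when convenient.

Weights $w$ and $w'$ on $B$ are {\em congruent} if $w=w'\circ\phi$ for an isometric bijection $\phi$ of $B$. It is enough to have such a bijection between the supports. Indeed, an isometry between two subsets of $B$ matches the balls meeting the first with the balls meeting the second, preserving depth and inclusion. Since every ball has $q$ children, this matching extends to all balls in $B$, one depth at a time.

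Let $s_d$ be the number of isometry classes of unions of balls of depth $d$ in $\mf o$, including the empty union. A class at depth $d+1$ is a multiset of $q$ classes at depth $d$, so
\begin{equation}\label{sd}
s_0=2,\qquad s_{d+1}=\binom{s_d+q-1}{q}.
\end{equation}
This sequence is strictly increasing and $s_{d+1}/q!\ge (s_d/q!)^q$. Hence $\log s_d\ge c_0q^d$ for some $c_0=c_0(q)>0$.

\section{The Grand Canonical Ensemble}

\subsection{The Partition Function}

For a weight $w$ on $\mf o$, the canonical and grand canonical partition functions are
\[
Z(N,w,\beta)=\int_{\mf o^N}\prod_{m<n}|\alpha_n-\alpha_m|^{\beta}\prod_{n=1}^Nw(\alpha_n)\,d\mu^N,
\qquad
Z(t,w,\beta)=\sum_{N=0}^\infty Z(N,w,\beta)\frac{t^N}{N!}.
\]
Isometries of a ball preserve $\mu$, so congruent weights have the same partition functions.

We need two identities from \cite{Sinclair}, whose proofs are unaffected by the weight. Restrict $w$ to each coset of $\mf m$ and translate that coset to $\mf m$. This gives weights $w^0,\dots,w^{q-1}$ on $\mf m$, the {\em pieces} of $w$. Points in different cosets are at distance $1$, so
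\begin{equation}\label{factor}
Z(t,w,\beta)=\prod_{j=0}^{q-1}Z(t,w^j,\beta).
\end{equation}
If $w'$ is the weight on $\zeta+\pi^h\mf o$ given by $w'(\zeta+\pi^h\alpha)=w(\alpha)$, a change of variables gives
\begin{equation}\label{scale}
Z(n,w',\beta)=C^{h\binom n2}q^{-hn}Z(n,w,\beta).
\end{equation}

We abbreviate
\[
F(t)=Z(t,\mf o,\beta)=\sum f_nt^n,\qquad G(t)=Z(t,\mf m,\beta)=\sum g_nt^n .
\]
Then
\begin{equation}\label{power}
F=G^q,\qquad f_n=q^nC^{-\binom n2}g_n,\qquad 0<g_n\le C^{\binom n2}.
\end{equation}
We have $f_0=f_1=g_0=1$ and $g_1=1/q$. For $n\ge2$ put $\epsilon_n=q^{n-1}C^{-\binom n2}>1$. Comparing coefficients in $F=G^q$ gives
\begin{equation}\label{rec-g}
(\epsilon_n-1)g_n=\sum_{k=2}^q\frac1q\binom qk\sum_{\substack{n_1+\dots+n_k=n\\ n_i\ge1}}g_{n_1}\cdots g_{n_k}.
\end{equation}
In terms of $y_n=n!\,q^ng_n$ this reads $y_1=1$ and
\begin{equation}\label{rec-y}
(\epsilon_n-1)y_n=\sum_{\mathcal P}(q-1)(q-2)\cdots(q-\#\mathcal P+1)\prod_{\sigma\in\mathcal P}y_{\#\sigma},
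\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\dots,n\}$ into at least two parts. In particular $g_n\in\Q(C)$.

\subsection{The Independence Theorem}

\begin{thm}\label{main}
Let $\beta$ be admissible, and let $w_1,\dots,w_k$ be pairwise non-congruent non-zero weights on $\mf m$. If $q^{-\beta}$ is algebraic, suppose that at most one of them is constant on $\mf m$. Then the functions
\[
\theta^aZ(t,w_s,\beta),\qquad 1\le s\le k,\quad a\ge0,
\]
are algebraically independent over $\C(t)$.
\end{thm}

The proof occupies Sections~\ref{sec-abs}--\ref{sec-const}. We first make some comments.
\begin{enumerate}
\item The theorem applies to any family of pairwise non-isometric non-empty compact open subsets of $\mf m$, since among these only $\mf m$ itself gives a constant weight.
\item We have $Z(\lambda t,w,\beta)=Z(t,\lambda w,\beta)$. For non-constant $w$ the theorem therefore also excludes nonlinear equations involving dilations $t\mapsto\lambda t$ with $\lambda>0$.
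\item The conclusion fails at both ends of the temperature range. For a weight on $\mf m$, $Z(t,w,0)=\exp(t\int w\,d\mu)$ and $Z(t,w,+\infty)=1+t\int w\,d\mu$.
\item We do not know whether admissibility, or the restriction on constant weights, is necessary.
\end{enumerate}

\subsection{Probabilities of Cylinder Sets}

Let $\mathbb P$ be the grand canonical measure on $\mf o$, and let $N_U$ be the number of particles in $U$. The {\em gap probability} of a compact open set $U$ is
\[
\mathbb P\{N_U=0\}=\frac{Z(t,\mf o\setminus U,\beta)}{Z(t,\mf o,\beta)}.
\]
More generally, let $B_1,\dots,B_M$ be disjoint balls and choose $\zeta_m\in B_m$. A point outside $B_m$ is equidistant from all points of $B_m$. Hence the probability of a {\em cylinder set} is
\begin{equation}\label{cyl}
\mathbb P\{N_{B_1}=n_1,\dots,N_{B_M}=n_M\}=\kappa\,t^{n_1+\dots+n_M}\prod_{j=0}^{q-1}\frac{Z(t,w^j,\beta)}{Z(t,\mf m,\beta)},
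\end{equation}
where $w$ vanishes on the balls, $w(\alpha)=\prod_m|\alpha-\zeta_m|^{\beta n_m}$ elsewhere, and
\[
\kappa=\prod_{l<m}|\zeta_l-\zeta_m|^{\beta n_ln_m}\prod_m\frac{Z(n_m,B_m,\beta)}{n_m!}.
\]

\begin{cor}
Let $\beta$ be admissible. An algebraic differential equation over $\C(t)$ holds among probabilities of cylinder sets if and only if it holds identically when, in \eqref{cyl}, the partition functions of non-zero weights on $\mf m$ are replaced by differential indeterminates, one for each congruence class.
\end{cor}
\begin{proof}
If a coset meets none of the balls, the corresponding piece of $w$ is the constant $1$. Otherwise the piece vanishes somewhere, so it is zero or non-constant. Thus only one non-zero constant weight occurs, and Theorem~\ref{main} applies.
\end{proof}

\begin{cor}
Let $\beta$ be admissible and $d\ge1$. The gap probabilities of unions of balls of depth $d$ generate a differential field of differential transcendence degree exactly $s_{d-1}-1$ over $\C(t)$.
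\end{cor}
\begin{proof}
For $V\subseteq\mf m$ we have $Z(t,V,\beta)=\mathbb P\{N_{\mf m\setminus V}=0\}/\mathbb P\{N_{\mf m}=0\}$. With \eqref{factor}, this shows that the field is generated by the $Z(t,V,\beta)$ for non-empty unions $V\subseteq\mf m$ of balls of depth $d$. These fall into $s_{d-1}-1$ isometry classes. Now apply Theorem~\ref{main}.
\end{proof}

Thus a list of functions from which these probabilities can all be obtained, by algebraic operations, differentiation and the solution of algebraic differential equations, has at least $s_{d-1}-1$ members. For $\Q_2$ and $d=1,\dots,6$ these numbers are $1,2,5,20,230,26795$.

\section{A Second Absolute Value}\label{sec-abs}

In this section and the next, $\beta$ is admissible.

\subsection{The Choice of Absolute Value}

Theorem~\ref{main} is a statement about formal power series, so we are free to change the absolute value on their coefficients. For a prime $\ell$, let $\C_\ell$ be the completion of an algebraic closure of $\Q_\ell$.

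If $C$ is not an algebraic integer, there is an embedding of $\Q(C)$ in some $\C_\ell$ under which $C$ has absolute value greater than $1$. For algebraic $C$ this is the usual criterion for integrality. For transcendental $C$, send $C$ to any large transcendental element of $\C_p$. If $C$ is an algebraic integer, its norm is a non-zero integer while $0<C<1$. In that case some embedding of $\Q(C)$ in $\C$ has the same property, and $q=p$ by admissibility.

The fields $\C$ and $\C_\ell$ are algebraically closed, of characteristic $0$, and have the cardinality of the continuum. So the embedding extends to an isomorphism of $\C$ onto $\C_\ell$ or $\C$. Pulling back the absolute value gives an absolute value $\|\cdot\|$ on $\C$ with
\[
\|C\|>1 .
\]
We write $\Omega$ for $\C$ with this absolute value, and $\Omega\{t\}$ for the ring of power series with positive radius of convergence in $\Omega$. In this section and the next, the words {\em entire}, {\em zero} and {\em radius of convergence} refer to $\Omega$. Inequalities such as $\lambda>0$ keep their ordinary meaning.

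\begin{lemma}
$G\in\Omega\{t\}$, and $F$ is entire.
\end{lemma}
\begin{proof}
We have $\epsilon_n\ne1$ and $\|\epsilon_n\|\to0$, so $\|\epsilon_n-1\|^{-1}$ is bounded. By \eqref{rec-g}, there is a constant $M$ such that $\sum_{n\ge1}\|g_n\|t^n$ is dominated coefficientwise by the solution of
\[
Y=\|g_1\|t+M(Y^2+\dots+Y^q),\qquad Y(0)=0.
\]
This solution is analytic at $0$ by the implicit function theorem. The second claim follows from \eqref{power}.
\end{proof}

\subsection{The Zeros of the Partition Function}

Let $\nu(z)$ be the order of vanishing of $F$ at $z\in\Omega$.

\begin{lemma}\label{zero}
There is a $z$ with $p\nmid\nu(z)$.
\end{lemma}
\begin{proof}
Suppose not. By the Weierstrass factorization theorem (see \cite[Ch.~IV]{Koblitz} for $\C_\ell$), $F=E^p$ for an entire function $E=1+t/p+\cdots$.

First let $\Omega$ be archimedean. Then $q=p$, so $G=E$ is entire. Let $M(\rho)$ be its maximum modulus on the circle of radius $\rho$. Cauchy's estimate and \eqref{power} give
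\[
M(\rho)^q\le\sum_n\|f_n\|\rho^n\le M(\rho)\sum_nq^n\|C\|^{-\binom n2}.
\]
So $G$ is bounded, hence constant, which is false.

Now let $\Omega\cong\C_\ell$. Then $\|\epsilon_n\|<1$, so $\|\epsilon_n-1\|=1$, for all $n\ge2$. We use Gauss's lemma in the following form. If the $p$th power of an entire series has integral coefficients, then so does the series, and its reduction modulo the maximal ideal is a polynomial.

If $\ell\ne p$, then \eqref{rec-g} gives $\|g_n\|\le1$ by induction. Hence $\|f_n\|<1$ for $n\ge2$, and $F$ reduces to $1+t$. This is not the $p$th power of a polynomial.

If $\ell=p$, then \eqref{rec-y} gives $\|y_n\|\le1$. Hence $\|f_n\|\le\|n!\|^{-1}\le\|p\|^{1-n}$ for $n\ge1$, and $F(pt)$ reduces to $1$. Then $E(pt)$ also reduces to $1$, contradicting $E(pt)=1+t+\cdots$.
\end{proof}

For a finitely supported function $I:(0,\infty)\to\Z$, put
\[
G_I(t)=\prod_\lambda G(\lambda t)^{I(\lambda)},\qquad \nu_I(z)=\sum_\lambda I(\lambda)\nu(\lambda z).
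\]
By the power law, $G_I^q$ is a quotient of entire functions, and $\nu_I(z)$ is its order at $z$.

\begin{lemma}\label{divisor}
If $q\mid\nu_I(z)$ for every $z\in\Omega$, then $q\mid I(\lambda)$ for every $\lambda$.
\end{lemma}
\begin{proof}
Suppose not, and divide $I$ by the largest power of $p$ dividing all its values. This power is less than $q$. So we may assume that $p$ divides every $\nu_I(z)$ but not every $I(\lambda)$.

Order the positive reals by comparing the pairs $(\|\lambda\|,\lambda)$ lexicographically. This total order $\prec$ is compatible with multiplication. By Lemma~\ref{zero}, choose $z_0$ with $p\nmid\nu(z_0)$. Then $z_0\ne0$. Since $F$ has finitely many zeros in any bounded set, there is a $\prec$-least $\lambda_0>0$ with $p\nmid\nu(\lambda_0z_0)$. Let $\lambda_1$ be $\prec$-greatest with $p\nmid I(\lambda_1)$, and put $z=\lambda_0z_0/\lambda_1$. If $\lambda\prec\lambda_1$ then $p\mid\nu(\lambda z)$, and if $\lambda\succ\lambda_1$ then $p\mid I(\lambda)$. Hence
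\[
\nu_I(z)\equiv I(\lambda_1)\nu(\lambda_0z_0)\not\equiv0\pmod p,
\]
a contradiction.
\end{proof}

\subsection{Labels}

A {\em label} is a finitely supported function $J:(0,\infty)\to\{0,1,\dots,q-1\}$ that is not identically zero. We write $G_J=\sum\gamma_J(n)t^n$. This series lies in $\Omega\{t\}$. For $u>0$ define the dilated label $u\cdot J$ by $(u\cdot J)(u\lambda)=J(\lambda)$, so that
\[
\gamma_{u\cdot J}(n)=u^n\gamma_J(n).
\]
The largest point of the support shows that $u\cdot J=J$ only when $u=1$.

By an {\em operator} we mean a finite linear combination, with complex coefficients, of the maps $t^m\theta^a$ with $m,a\ge0$.

\begin{lemma}\label{holonomic}
If $J$ is a label and $L$ is a non-zero operator, then $LG_J\ne0$.
\end{lemma}
\begin{proof}
Here we use the ordinary absolute value. By \eqref{power}, there is a $c>0$ with $0<\gamma_J(n)\le e^{-cn^2}$ for large $n$. If $LG_J=0$, there are polynomials $P_0\ne0,P_1,\dots,P_r$ with $\sum_iP_i(n)\gamma_J(n+i)=0$. So $M_n=\max_{0\le i\le r}\gamma_J(n+i)$ satisfies $M_n\le n^bM_{n+1}$ for some $b>0$ and all large $n$. Then $M_n\ge c'(n!)^{-b}$ with $c'>0$, contradicting the upper bound.
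\end{proof}

\begin{lemma}\label{separate}
Let $\mathcal J$ be a finite set of labels such that the labels $C^{-k}\cdot J$, for $J\in\mathcal J$ and integers $k\ge0$, are all distinct. Let $L_{J,k}$ be operators, and suppose that the radius of convergence of
\[
\Phi_K=\sum_{k=0}^K\sum_{J\in\mathcal J}L_{J,k}\,G_{C^{-k}\cdot J}
\]
tends to infinity with $K$. Then every $L_{J,k}$ is zero.
\end{lemma}
\begin{proof}
Fix $(J_0,k_0)$ and put $I=C^{-k_0}\cdot J_0$. By Lemma~\ref{divisor} there is a point $z_0$ with $q\nmid\nu_I(z_0)$. Since $F(0)=1$ and $\|C\|>1$, we have $\nu_{C^{-k}\cdot J}(z_0)=0$ for all but finitely many pairs $(J,k)$. For each remaining pair other than $(J_0,k_0)$, Lemma~\ref{divisor} provides a point at which $\nu_{C^{-k}\cdot J}\not\equiv\nu_I\pmod q$. Choose $\rho$ larger than the absolute values of $z_0$ and of these finitely many points.

Let $\mathcal M\subset\Omega((t))$ be the field of fractions of the ring of series with radius of convergence at least $\rho$. A non-zero $q$th power in $\mathcal M$ has order divisible by $q$ at each point of the disc $\|z\|<\rho$. Therefore
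\begin{equation}\label{classes}
G_I\notin\mathcal M,\qquad G_I/G_{C^{-k}\cdot J}\notin\mathcal M\quad\text{for all }(J,k)\ne(J_0,k_0).
\end{equation}
On the other hand $\theta G/G=\theta F/(qF)$. Hence $L_{J,k}G_{C^{-k}\cdot J}=R_{J,k}G_{C^{-k}\cdot J}$ with $R_{J,k}\in\mathcal M$.

Take $K\ge k_0$ with $\Phi_K\in\mathcal M$. The series $G_{C^{-k}\cdot J}$ with $k\le K$ have their $q$th powers in $\mathcal M$, which contains the $q$th roots of unity. They therefore generate a finite Galois extension of $\mathcal M$, whose group acts on each of them through a character. By \eqref{classes}, the character of $G_I$ is non-trivial and differs from all the others. Projecting $\Phi_K$ onto the eigenspace of this character gives $R_{J_0,k_0}G_I=0$. Now Lemma~\ref{holonomic} shows that $L_{J_0,k_0}=0$.
\end{proof}

\section{Diagrams}

\subsection{The Series of a Diagram}

We work with a class of series that is closed under products and under the removal of a block of particles. A {\em diagram} $\Gamma$ consists of a finite, possibly empty, set of vertices with the following data.
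\begin{enumerate}
\item Each vertex $i$ has an integer {\em height} $h_i\ge1$, a label $J_i$, and an integer {\em exponent} $a_i\ge0$.
\item Each pair of distinct vertices has an integer $e_{ij}=e_{ji}$ with $0\le e_{ij}<\max(h_i,h_j)$.
\end{enumerate}
An isomorphism is a bijection of vertices preserving all the data. With the convention $0^0=1$, define
\[
S_\Gamma(t)=\sum_{\mathbf n}C^{Q(\mathbf n)}\prod_in_i^{a_i}\gamma_{J_i}(n_i)t^{n_i},
\qquad
Q(\mathbf n)=\sum_ih_i\binom{n_i}2+\sum_{\{i,j\}}e_{ij}n_in_j .
\]
The sum is over all vectors $\mathbf n=(n_i)$ of non-negative integers. The empty diagram has $S_\Gamma=1$.

For a vertex $i$ and $u>0$, let $\Gamma_i(u)$ be the diagram obtained by deleting $i$ and replacing each remaining label $J_j$ by $u^{e_{ij}}\cdot J_j$. Grouping terms according to $n_i$ gives
\begin{equation}\label{delete}
S_\Gamma(t)=\sum_{n\ge0}C^{h_i\binom n2}n^{a_i}\gamma_{J_i}(n)\,t^n\,S_{\Gamma_i(C^n)}(t).
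\end{equation}

\subsection{Linear Independence}

\begin{thm}\label{linear}
The series $S_\Gamma$ of pairwise non-isomorphic diagrams are linearly independent over $\Omega\{t\}$.
\end{thm}
\begin{proof}
We induct on the largest number of vertices, the case of the empty diagram being trivial. Suppose that
\begin{equation}\label{relation}
\sum_\Gamma c_\Gamma S_\Gamma=0,
\end{equation}
where the finitely many $\Gamma$ are pairwise non-isomorphic and not all empty, and $0\ne c_\Gamma\in\Omega\{t\}$.

Let $H$ be the largest height that occurs, and call $(\Gamma,i)$ a {\em top vertex} if $h_i=H$. From each orbit of $C^{\Z}$ containing the label of a top vertex, choose one label. Let $\mathcal J$ be the set of chosen labels. We can make the choice so that every top vertex has
\[
J_i=C^{-r(\Gamma,i)}\cdot J\qquad\text{with }J\in\mathcal J\text{ and an integer }r(\Gamma,i)\ge0 .
\]
The {\em type} of this top vertex is $(J,a_i)$. We first prove that for every type $(J,a)$ and every $u>0$,
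\begin{equation}\label{derived}
\sum_{(\Gamma,i)\text{ of type }(J,a)}u^{-r(\Gamma,i)}\,c_\Gamma\,S_{\Gamma_i(u)}=0 .
\end{equation}

All $e_{ij}$ are at most $H-1$. So $[t^m]\,c_\Gamma S_{\Gamma_i(u)}$ is a polynomial in $u$ of degree at most $(H-1)m$. We may therefore write the coefficient of $t^m$ on the left of \eqref{derived} as a finite sum
\[
u^{Hm}\sum_{k\ge m}\delta(J,a,m,k)\,u^{-k}.
\]
We must show that all the constants $\delta(J,a,m,k)$ vanish.

Fix an integer $K\ge0$ and let $N>2K+1$. Expand the coefficient of $t^N$ in \eqref{relation}, and divide it by $C^{H\binom N2}$. A term is given by a diagram $\Gamma$ and a way of distributing $N$ particles, with $n_i$ at each vertex $i$ and the remaining $n_0$ assigned to the factor $[t^{n_0}]c_\Gamma$. Call the term {\em condensed} if some top vertex holds at least $N-K$ particles. That vertex is then unique.

Consider a term that is not condensed. Each particle fails to share a top vertex with at least $K+1$ others. So at least $(K+1)N/2$ pairs of particles do not share a top vertex. Each such pair contributes at most $H-1$ to $Q(\mathbf n)$, and every other pair contributes $H$. Thus
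\[
Q(\mathbf n)\le H\binom N2-\frac{(K+1)N}2 .
\]
The series $c_\Gamma$ and $\theta^{a_i}G_{J_i}$ lie in $\Omega\{t\}$. Hence, with the powers of $C$ omitted, the absolute values of all the terms sum to $O(M^N)$, for some $M$ independent of $K$. The terms that are not condensed therefore contribute $O(M^N\|C\|^{-(K+1)N/2})$. Enlarging $M$, we may also assume that $\|n^a\gamma_J(n)\|=O(M^n)$ for each type $(J,a)$.

For the condensed terms we use \eqref{delete} with $n=N-m$ and $0\le m\le K$. Since $\binom N2=\binom n2+nm+\binom m2$, they contribute exactly
\[
\sum_{(J,a)}\ \sum_{m=0}^K\ \sum_{k\ge m}C^{-H\binom m2}\,\delta(J,a,m,k)\,(N-m)^a\,C^{-k(N-m)}\gamma_J(N-m).
\]
This is a finite sum whose range does not depend on $N$. The summands with $k>K$ are $O_K(M^N\|C\|^{-(K+1)N})$. Those with $k\le K$ add up to $[t^N]\Phi_K$, where $\Phi_K$ is as in Lemma~\ref{separate} with
\[
L_{J,k}=\sum_a\sum_{m=0}^kC^{-H\binom m2}\,\delta(J,a,m,k)\,t^m\theta^a .
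\]
These operators do not depend on $K$. By \eqref{relation} all the contributions sum to zero, so
\[
\big\|[t^N]\Phi_K\big\|=O_K\big(M^N\|C\|^{-(K+1)N/2}\big).
\]
Thus $\Phi_K$ has radius of convergence at least $\|C\|^{(K+1)/2}/M$. Lemma~\ref{separate} shows that every $L_{J,k}$ vanishes, and hence so does every $\delta(J,a,m,k)$. This proves \eqref{derived}.

Now fix a top vertex $(\Gamma^*,i^*)$. Say that a top vertex $(\Gamma,i)$ of the same type {\em matches} it if there is a bijection from the vertices of $\Gamma$ to those of $\Gamma^*$ that sends $i$ to $i^*$ and preserves all data, except possibly the label of $i$. If $(\Gamma,i)$ matches, then $\Gamma_i(u)\cong\Gamma^*_{i^*}(u)$ for every $u$.

The converse holds for all but finitely many $u$. Indeed, an isomorphism $j\mapsto j^*$ from $\Gamma_i(u)$ to $\Gamma^*_{i^*}(u)$ gives
\[
u^{e_{ij}}\cdot J_j=u^{e_{i^*j^*}}\cdot J_{j^*}.
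\]
If $e_{ij}\ne e_{i^*j^*}$, this holds for at most one $u>0$, and there are only finitely many such equations to avoid. For every other $u$ we get $e_{ij}=e_{i^*j^*}$ and $J_j=J_{j^*}$ for all $j$, which is a match.

The inductive hypothesis applies to the diagrams in \eqref{derived}. Collecting those isomorphic to $\Gamma^*_{i^*}(u)$, we find that
\[
\sum_{(\Gamma,i)\text{ matching}}u^{-r(\Gamma,i)}c_\Gamma=0
\]
for infinitely many $u$. So the coefficient of $u^{-r(\Gamma^*,i^*)}$ vanishes. A matching vertex with $r(\Gamma,i)=r(\Gamma^*,i^*)$ has $J_i=J_{i^*}$, so that $\Gamma\cong\Gamma^*$ and hence $\Gamma=\Gamma^*$. The coefficient in question is therefore a positive integer multiple of $c_{\Gamma^*}$. This contradicts $c_{\Gamma^*}\ne0$.
\end{proof}

\subsection{The Diagram of a Weight}

Let $w$ be a non-constant weight on $\mf m$. Call a ball $B\subseteq\mf m$ {\em mixed} if $w$ is not constant on $B$. There are finitely many mixed balls. The {\em block} of a mixed ball is the union of those of its children on which $w$ is a positive constant. Each point of the support lies in a largest ball on which $w$ is constant, and that ball is a child of a mixed ball. So the blocks partition the support.

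We define a diagram $\Gamma(w)$ whose vertices are the mixed balls with non-empty block. The height $h_B$ is the depth of $B$, and the exponent is $0$. We let $J_B(\lambda)$ be the number of children of $B$ on which $w$ is identically $q^{h_B}\lambda$. This is at most $q-1$ because $B$ is mixed. Finally, $e_{BB'}$ is the depth of the smallest ball containing both $B$ and $B'$. For $B\ne B'$ we have
\begin{equation}\label{connected}
1\le e_{BB'}<\max(h_B,h_{B'}).
\end{equation}
For example, $\mf m\setminus\pi^3\mf o$ has the two vertices $\mf m$ and $\pi^2\mf o$, with heights $1$ and $2$ and with $e=1$.

\begin{lemma}\label{weight-diagram}
We have $Z(t,w,\beta)=S_{\Gamma(w)}(t)$. If $\Gamma(w)\cong\Gamma(w')$, then $w$ and $w'$ are congruent.
\end{lemma}
\begin{proof}
Points in the blocks of distinct vertices $B$ and $B'$ are at distance exactly $q^{-e_{BB'}}$. This is clear if $B$ and $B'$ are disjoint. If $B'\subset B$, it holds because the child of $B$ containing $B'$ is mixed, and so is not in the block of $B$.

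By \eqref{factor} and \eqref{scale}, the weighted canonical partition function of $n$ particles in the block of $B$ is $n!\,C^{h_B\binom n2}\gamma_{J_B}(n)$. Summing over the numbers of particles in the blocks proves the first claim.

Given an isomorphism, we can pair the children in corresponding blocks so that paired children have the same depth and the same value of the weight. Translate each child onto its partner. This gives a bijection between the supports that preserves the weight. It is an isometry by the first paragraph.
\end{proof}

\begin{cor}\label{nonconstant}
If $w_1,\dots,w_k$ are pairwise non-congruent non-constant weights on $\mf m$, then the series $\theta^aZ(t,w_s,\beta)$ are algebraically independent over $\Omega\{t\}$.
\end{cor}
\begin{proof}
Applying $\theta^a$ to $S_{\Gamma(w_s)}$ inserts the factor $(\sum n_i)^a$. By the multinomial theorem, the result is a combination, with positive integer coefficients, of the series of the diagrams obtained from $\Gamma(w_s)$ by assigning exponents with sum $a$. A product of series of diagrams is the series of their disjoint union, with $e_{ij}=0$ between different factors. So each monomial in the $\theta^aZ(t,w_s,\beta)$ is a non-empty sum of series $S_\Gamma$ with positive integer coefficients.

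Any $\Gamma$ in this sum determines the monomial. By \eqref{connected}, the factors correspond to the connected components of the graph whose edges are the pairs with $e_{ij}>0$. The sum of the exponents on a component gives $a$, and its other data give $s$ by Lemma~\ref{weight-diagram}. Distinct monomials therefore involve disjoint sets of isomorphism classes. By Theorem~\ref{linear} they are linearly independent over $\Omega\{t\}$.
\end{proof}

\section{Constant Weights}\label{sec-const}

The constant weight $\lambda$ on $\mf m$ has partition function $G(\lambda t)$. This lies in $\Omega\{t\}$, so it needs a separate argument. When $C$ is transcendental we count poles of the coefficients, in the spirit of the solvability test of Guttmann and Enting \cite{GE}.

\subsection{Poles of the Canonical Partition Function}

Replacing $C$ by an indeterminate $X$ in \eqref{rec-y} defines rational functions $y_n(X)\in\Q(X)$ with $y_n(C)=y_n$.

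\begin{lemma}\label{poles}
Let $N\ge2$ and $\xi^{\binom N2}=q^{N-1}$. Then $y_1(X),\dots,y_{N-1}(X)$ are regular at $\xi$, and $y_N(X)$ has a pole there.
\end{lemma}
\begin{proof}
Embed $\Q(\xi)$ in $\C_p$, so that $|\xi|_p=|q|_p^{2/N}$. For $2\le n<N$ we have
\[
|\epsilon_n(\xi)|_p=|q|_p^{(n-1)(1-n/N)}<1 ,
\]
which gives the regularity.

Let $2\le n\le N$, and suppose that $y_1(\xi),\dots,y_{n-1}(\xi)$ are congruent to $1$ modulo the maximal ideal. With braces denoting Stirling numbers of the second kind, the right side of \eqref{rec-y} is then congruent to
\[
\sum_{k=2}^n(-1)^{k-1}(k-1)!\genfrac\{\}{0pt}{}{n}{k}=-1 .
\]
The equality follows by comparing coefficients in $\log(1+(e^t-1))=t$. If $n<N$, we conclude that $y_n(\xi)\equiv1$, and the induction continues. At $n=N$ the right side of \eqref{rec-y} is non-zero while $\epsilon_N(\xi)=1$. So $y_N(X)$ has a pole at $\xi$.
\end{proof}

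\subsection{Proof of the Independence Theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
The ring $\Omega\{t\}$ contains $t$ and all the series $\theta^aG(\lambda t)$. By Corollary~\ref{nonconstant}, it suffices to prove the theorem when all the weights are constant.

Suppose first that $C$ is algebraic. There is then only one weight, and after rescaling $t$ we must show that $G$ satisfies no algebraic differential equation. Popken's theorem \cite{Popken,Mahler} states that if $\sum b_nt^n$ has algebraic coefficients and satisfies a non-trivial algebraic differential equation over $\C(t)$, then there is a $c>0$ such that for all large $n$ either $b_n=0$ or $|b_n|\ge\exp(-cn\log^2n)$. Here the absolute value is the ordinary one. The $g_n$ are algebraic and $0<g_n\le C^{\binom n2}$, so $G$ satisfies no such equation.

Now suppose that $C$ is transcendental, and let the weights be the distinct constants $\lambda_1,\dots,\lambda_k>0$. Suppose that a non-zero polynomial $P(t,(Y_{s,a}))$ vanishes at $Y_{s,a}=\theta^aG(\lambda_st)$. Choose $P$ of least total degree in the $Y_{s,a}$. Then the partial derivatives $\partial P/\partial Y_{s,a}$ do not all vanish under this substitution. Let $m$ be the least order at $t=0$ of the resulting series, and let $b_{s,a}$ be their coefficients of $t^m$. The functions $N^a\lambda_s^N$ have different rates of growth, so
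\[
R(N)=\sum_{s,a}b_{s,a}N^a\lambda_s^N
\]
is non-zero for large $N$.

For $N>m$, substitute the truncation $\sum_{n<N}g_nt^n$ for $G$ in $P$. By Taylor's formula, the coefficient of $t^{N+m}$ in the result is $-R(N)g_N$. Hence
\begin{equation}\label{second-rec}
R(N)g_N\in\mathcal R[g_1,\dots,g_{N-1}],
\end{equation}
where $\mathcal R$ is the ring generated by the $\lambda_s$ and the coefficients of $P$.

Choose a transcendence basis of $\C$ over $\Q$ containing $C$. Let $\Lambda_0\subset\C$ be the algebraic closure of the field generated by its other members. Then $C$ and $\mathcal R$ generate a function field $\Lambda$ in one variable over $\Lambda_0$, which contains all the $g_n$ and $b_{s,a}$. As an element of $\Lambda$, $R(N)$ has $O(N)$ poles counted with multiplicity. For large $N$ it therefore has $O(N)$ zeros.

For each of the $\binom N2$ numbers $\xi$ in Lemma~\ref{poles}, choose a place of $\Lambda$ over $\Lambda_0$ at which $C$ takes the value $\xi$. The generators of $\mathcal R$ are regular at all but a bounded number of these places. Where they are regular, \eqref{second-rec} and Lemma~\ref{poles} force $R(N)$ to vanish. This gives $\binom N2-O(1)$ zeros, a contradiction.
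\end{proof}

\section{The Canonical Ensemble}

We pass to a fixed number of particles by shrinking the container. Let $w$ be a non-zero weight on $\mf o$. For an integer $h\ge2$ and $\lambda>0$, define a weight on $\mf m$ by $w_{h,\lambda}(\pi^h\alpha)=q^h\lambda\,w(\alpha)$ for $\alpha\in\mf o$, and by zero outside $\pi^h\mf o$. These weights are non-constant. They are pairwise non-congruent, since the diameter of the support determines $h$ and the maximum value then determines $\lambda$. By \eqref{scale},
\begin{equation}\label{shrink}
\theta^aZ(t,w_{h,\lambda},\beta)=\sum_nn^a\lambda^nC^{h\binom n2}Z(n,w,\beta)\frac{t^n}{n!}.
\end{equation}

\subsection{Linear Recurrences}

Let $\mathcal A$ be the complex span of the functions
\[
N\mapsto N^a\lambda^NC^{h\binom N2},\qquad a\in\Z_{\ge0},\quad\lambda>0,\quad h\in\Z .
\]
It is a ring, and it is stable under shifts of $N$. The spanning functions have different rates of growth, so a non-trivial combination of them is non-zero for all large $N$.

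\begin{thm}
Let $\beta$ be admissible, let $w$ be a non-zero weight on $\mf o$, and let $P_0,\dots,P_r\in\mathcal A$. If
\[
\sum_{i=0}^rP_i(N)Z(N+i,w,\beta)=0
\]
for all large $N$, then every $P_i$ is zero.
\end{thm}

In particular, the ratio $Z(N+1,\mf o,\beta)/Z(N,\mf o,\beta)$ is not a rational function of $N$, $q^N$, $q^{\beta N}$ and $q^{\beta\binom N2}$. It would be one if this integral had an evaluation of Selberg's form with each gamma function replaced by the local factor $(1-q^{s-1})/(1-q^{-s})$.

\begin{proof}
Define $\widetilde P_i\in\mathcal A$ by
\[
\widetilde P_i(N+i)=C^{H\binom N2}P_i(N)\,(N+1)\cdots(N+i).
\]
If the integer $H$ is large, only spanning functions with $h\ge2$ occur in the $\widetilde P_i$. The recurrence says that
\[
\sum_{i=0}^rt^{r-i}\sum_n\widetilde P_i(n)Z(n,w,\beta)\frac{t^n}{n!}
\]
is a polynomial. By \eqref{shrink}, this is a linear relation over $\C[t]$ between $1$ and the series $\theta^aZ(t,w_{h,\lambda},\beta)$. Theorem~\ref{main} shows that every $\widetilde P_i$ vanishes.
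\end{proof}

\subsection{Recovering the Container}

\begin{thm}\label{inverse}
Let $w$ and $w'$ be non-zero weights on $\mf o$. Suppose that, for one admissible $\beta$, we have $Z(N,w,\beta)=Z(N,w',\beta)$ for all large $N$. Then $w$ and $w'$ are congruent. In particular, the partition functions of a non-empty compact open set at one admissible $\beta$ determine it up to isometry.
\end{thm}
\begin{proof}
By \eqref{shrink}, $Z(t,w_{2,1},\beta)-Z(t,w'_{2,1},\beta)$ is a polynomial. Theorem~\ref{main} shows that $w_{2,1}$ and $w'_{2,1}$ are congruent. Rescaling the isometry between their supports shows that $w$ and $w'$ are congruent.
\end{proof}

No bounded number of particles is enough for this conclusion, even if we know the partition functions at all temperatures.

\begin{thm}\label{twins}
There is a $c=c(q)>0$ with the following property. For all large $d$ there are non-isometric sets $V,V'\subseteq\mf o$, each a union of balls of depth $d$, such that
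\[
Z(N,V,\beta)=Z(N,V',\beta)\qquad\text{for all }\beta>0\text{ and all }N\le c\,q^{d/6}.
\]
\end{thm}
\begin{proof}
Put
\[
D_N(X)=\prod_{n=2}^N\Big(q^{n-1}-X^{\binom n2}\Big)^{\lfloor N/n\rfloor}.
\]
Its degree is at most $N^3$, and the absolute values of its coefficients sum to at most $q^{N^2}$. If $n_1+\dots+n_k=N$, then $\prod D_{n_i}$ divides $D_N$ in $\Z[X]$. If moreover every $n_i<N$, the product divides $D_N/(q^{N-1}-X^{\binom N2})$. By \eqref{rec-y} and induction, $D_N(X)y_N(X)$ is therefore an integer polynomial of degree at most $\deg D_N$.

Let $V$ be a union of balls of depth $d\ge1$, and assign the particles to these balls in all possible ways. By \eqref{scale}, $q^{dN}Z(N,V,\beta)$ is a sum of terms $C^e\prod y_{n_i}(C)$, where $\sum n_i=N$ and $e$ is an integer between $0$ and $dN^2$. Hence
\[
q^{dN}D_N(C)\,Z(N,V,\beta)
\]
is an integer polynomial in $C$ of degree at most $N^3+dN^2$. As a power series in $C$, the function $Z(N,V,\beta)$ has coefficients in $[0,1]$, since they are measures of level sets of the integrand. So the coefficients of the polynomial are at most $q^{dN+N^2}$ in absolute value.

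For $M\ge d$, it follows that the list of functions $\beta\mapsto Z(N,V,\beta)$, $1\le N\le M$, takes at most
\[
\big(2q^{2M^2}+1\big)^{M(2M^3+1)}\le e^{c_1M^6}
\]
values as $V$ varies, where $c_1=c_1(q)$. By \eqref{sd} there are at least $e^{c_0q^d}$ isometry classes of sets $V$. Choose $c$ with $c_1c^6<c_0$ and put $M=\lfloor cq^{d/6}\rfloor$. For large $d$ we have $M\ge d$, and two different classes must give the same list.
\end{proof}

\end{document}
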